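# Switchback Experiments in Nonstationary Queues with Rate-Optimal Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Switchback experiments evaluate an intervention by turning it on and off at random in a single running system. For nonstationary Markovian systems, existing methods estimate the global average treatment effect with mean squared error $O(\log T/T)$ over $T$ rounds. They are biased and require a known uniform mixing time. We show that in queues the logarithm, the bias and the need for tuning can all be removed. The main idea is to cut off randomization for a period determined by the observed backlog, and to estimate the effect of earlier rounds by replaying the log from an empty queue. The resulting algorithm has no parameters. It is exactly unbiased and has mean squared error $O(1/T)$ in monotone queueing systems, including load balancing with time-varying rates. For a single queue with unknown traffic slackness $\epsilon$, its error is $O(\min\{T,\epsilon^{-4}T^{-1}\})$. We prove a matching lower bound that holds even for stationary queues with known $\epsilon$. We also show that no switchback with equal blocks attains the $1/T$ rate for all $\epsilon$, and that this rate can be impossible when lost arrivals are not logged.

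## 1 Introduction

Operators of data centers, hospitals and online services use randomized experiments to compare prices, admission rules and dispatching policies. Congestion complicates these experiments, because jobs admitted under one policy are still waiting when the other takes over (Li et al., 2023; Jia et al., 2026). Demand and capacity also change over time, so observations from one period need not describe another.

Switchback experiments address both problems by randomizing the whole system over blocks of time (Bojinov et al., 2023). The closest guarantees are those of Hu and Wager (2022) and Jia et al. (2023). They allow arbitrary nonstationarity, assume that every transition contracts total variation by a factor $e^{-1/t_{\rm mix}}$, and obtain mean squared error $O(\log T/T)$. Their estimators use an outcome only after the treatment has been constant for order $t_{\rm mix}\log T$ rounds.

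These results do not determine what is possible in a queue. One-step contraction fails there, since distant queue lengths cannot meet in one round. The relaxation time also depends on the traffic slackness, which is unknown for a policy that has never been deployed. Johari et al. (2025) identify the tuning of the block length as a drawback of switchbacks, and ask how to choose it jointly with the estimator's truncation window. To our knowledge, neither the optimal error in a nonstationary queue nor the cost of not knowing the slackness has been determined.

We settle both questions for a single queue and obtain the optimal dependence on $T$ for a larger class of systems. We build on an idea that Bae and Lee (2026) developed for contextual queueing bandits. They stop random exploration at a cutoff, telescope the queue length over coupled queues, and use negative drift to suppress the terms from before the cutoff. We use this kind of telescoping sum as an estimator and let the observed queue set the cutoffs.

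The results are the following.

- We give a design and an estimator, Replay-Switchback, with no input parameters. The estimator is unbiased conditionally on every realization of the arrivals and services.
- We prove that its mean squared error is $O(1/T)$ under arbitrarily time-varying rates that satisfy a slackness condition. For a single queue the bound is $O(\min\{T,\epsilon^{-4}T^{-1}\})$, and only queue lengths need to be observed (Theorem 5).
- We prove a matching lower bound over all adaptive designs and all estimators (Theorem 10). Nonstationarity and unknown slackness therefore cost only a constant factor in a single queue.
- We show that equal blocks do not suffice. With a fixed block length $h$, every estimator has error at least $T^{-O(\epsilon h)}$ up to logarithmic factors when $\epsilon h$ is small. Growing blocks cost $\Omega(h/T)$ (Theorem 11).
- We show that our logging assumption cannot be dropped. For a queue with room for one job, the error is $\Omega(\log T/T)$ if lost arrivals are not recorded (Theorem 12).

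## 2 Preliminaries

This section introduces the model, the estimand and the coupled queues used throughout.

### 2.1 Model

The state after round $t$ is a vector $Q_t\in\mathbb R_+^K$ of queue lengths, with $Q_0=0$. Vectors are ordered coordinatewise, and $|x|=\sum_k x_k$. In round $t$ the experimenter chooses control ($W_t=0$) or treatment ($W_t=1$), and
$$Q_t=F\big(Q_{t-1},\xi_t(W_t)\big).$$
The map $F$ is known. The pairs of potential inputs $\xi_t=(\xi_t(0),\xi_t(1))$, $t\ge1$, are independent. Their laws are unknown and may change in every round. The experimenter sees a log entry that includes $Q_t$ and is a function of $Q_{t-1}$ and $\xi_t(W_t)$. We consider two examples.

**Single queue.** Here $K=1$, the input $\xi_t(w)\in[-1,1]$ is arrivals minus offered service, and $F(x,\xi)=[x+\xi]^+$. Only $Q_t$ is logged. For some $\epsilon\in(0,1]$ and $b\ge0$, we require
$$\sum_{t=s+1}^{s+n}\mathbb E\,\xi_t(w)\le b-\epsilon n\qquad\text{for all } s,n,w.\tag{1}$$
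Taking $b>0$ permits temporary overload. Let $\mathcal C(\epsilon)$ be the class of instances with $b=0$.

**Load balancing.** There are $K$ servers with integer queue lengths. An input is a null event, a service token for some server, or an arrival. A token removes one job from its server, if there is one. An arrival carries an ordered list of servers and a threshold, possibly infinite. It joins the first shortest queue on its list if that queue is below the threshold, and is lost otherwise. The log records departures and all arrivals, with their lists and thresholds. Tokens at idle servers are not observed.

Let $\mu^w_{t,k}$ be the probability of a token for server $k$. We require an $\eta>0$ such that, for each $t$ and $w$, some randomized assignment of each list to one of its members gives arrival probabilities
$$\lambda^w_{t,k}\le\mu^w_{t,k}-\eta\qquad\text{for all }k.\tag{2}$$
The law of the list may depend on $w$. The model thus includes comparisons of power-of-$d$ dispatching rules.

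### 2.2 Restarted queues and coupling

For $t\ge s$, let $Q^w_{s,t}(x)$ be the state reached from $x$ using the inputs $\xi_{s+1}(w),\dots,\xi_t(w)$. All these processes share the same inputs. Write $Q^w_{s,t}=Q^w_{s,t}(0)$ and $Y^w_{s,t}=|Q^w_{s,t}|$, and set $Y^w_{s,t}=0$ for $t<s$.

Given times $0=s_1<\dots<s_{J+1}=T$, define
$$\psi^w_i(t)=Y^w_{s_i,t}-Y^w_{s_{i+1},t},\qquad\text{so that}\qquad Y^w_{0,t}=\sum_{i=1}^J\psi^w_i(t)\quad (t\le T).\tag{3}$$
This is the counterpart of the policy-switching decomposition of Bae, Kang and Lee (2026). In a single queue, $\psi^w_i(t)$ is the work that arrived during $(s_i,s_{i+1}]$ and remains at time $t$ under last-come-first-served order.

### 2.3 Treatment effect and risk

Let $S^w=\sum_{t=1}^T Y^w_{0,t}$ be the cumulative queue length when $w$ is used throughout. The global average treatment effect is
$$\tau=\mathbb E[S^1-S^0]/T.$$
A design chooses each $W_t$ from the past log and internal randomness. The risk of a design and an estimator $\hat\tau$ is $R_T=\mathbb E(\hat\tau-\tau)^2$.

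The *regular switchback* with block length $h$ assigns an independent fair coin to each block $((i-1)h,ih]$. The case $h=1$ is per-round Bernoulli randomization.

### 2.4 Assumptions

**Assumption 1 (monotonicity).** If $x\le y$, then $F(x,\xi)\le F(y,\xi)$ and $|F(y,\xi)|-|F(x,\xi)|\le|y|-|x|$.

**Assumption 2 (logging).** The log up to round $t$ determines $F(x,\xi_t(W_t))$ for every state $x\le Q_{t-1}$.

**Assumption 3 (stability).** There are $\epsilon\in(0,1]$ and $B\ge1$ such that, for all $w,s,n,x$,
$$\mathbb P\big(Q^w_{s,s+n}(x)\ne Q^w_{s,s+n}\big)\le Be^{\epsilon|x|-\epsilon^2n/2},\qquad \|Y^w_{s,s+n}\|_4\le B\min\{\sqrt n,1/\epsilon\}.$$

Here $\|\cdot\|_p$ is the $L^p$ norm. Assumption 2 concerns only states below the actual one. In such a state every busy server is also busy in the real system, so its service outcome was observed. The algorithm knows neither $\epsilon$ nor $B$.

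**Proposition 4.** The single queue satisfies Assumptions 1–3 with the $\epsilon$ of (1) and with $B$ depending only on $b$. The load balancing system satisfies them with $\epsilon$ and $B$ depending only on $K$ and $\eta$.

## 3 Rate-optimal estimation via adaptive randomization cutoffs

### 3.1 Motivation and comparison with previous works

Bae and Lee (2026) evaluate a queue at one terminal time, so a single cutoff a logarithmic number of rounds earlier is enough. A treatment effect involves every round. The burn-in method of Hu and Wager (2022) in effect places such a cutoff before every outcome it uses. This needs blocks of length $\Omega(\log T)$, and Theorem 11 shows that such blocks cost a logarithmic factor with any estimator.

We make two changes. First, we estimate the terms of (3) from before a cutoff, so they need not be negligible. Each term can be computed from the log for as long as the treatment stays unchanged. Its importance weight doubles with each further coin, and negative drift has only to offset this growth.

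Second, we choose the block length from the data. If the weighted backlog is $V$, we suspend randomization for about $V^2$ rounds. When $V\gg1/\epsilon$, the backlog drains in this time with high probability. When $V=O(1/\epsilon)$, it may not drain, but its variance contribution per round is already of the optimal order. The rule need not know which case holds.

### 3.2 Proposed algorithm

**Algorithm 1: Replay-Switchback**

Initialize $s_1=0$ and $V_1=0$. For $j=1,2,\dots$, while $s_j<T$:

1. Set $\ell_j=1+\lfloor V_j^2\rfloor$ and $s_{j+1}=\min\{s_j+\ell_j,T\}$.
2. Draw a fair coin $Z_j$ and use $W_t=Z_j$ for $s_j<t\le s_{j+1}$.
3. Replay the block from the empty state. Set $N_j=Y^{Z_j}_{s_j,s_{j+1}}$ and $I_j=\mathbf 1\{Q^{Z_j}_{s_j,s_{j+1}}\ne Q_{s_{j+1}}\}$.
4. Set $V_{j+1}=2(I_jV_j+N_j)$.

Let $J$ be the number of blocks. Define $H^w_{i,j}=\prod_{k=i}^j\big(2\cdot\mathbf 1\{Z_k=w\}\big)$, with $H^w_{i,i-1}=1$. The output is
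$$\hat\tau=\frac{\hat S^1-\hat S^0}{T},\qquad \hat S^w=\sum_{1\le i\le j\le J}H^w_{i,j}\sum_{t=s_j+1}^{s_{j+1}}\psi^w_i(t).\tag{4}$$

The estimator is computable from the log. If $W_u=w$ for all $u\in(s,t]$, then $Q^w_{s,u}\le Q_u$ on this interval by Assumption 1. Assumption 2 then determines $Q^w_{s,u}$ one round at a time. This covers Step 3 and every term of (4) with nonzero weight. For a single queue the replay is simply
$$Y^w_{s,t}=Q_t-\min_{s\le u\le t}Q_u.$$
The horizon only truncates the last block, so it need not be known in advance.

**Theorem 5.** Under Assumptions 1 and 2, Algorithm 1 satisfies $\mathbb E[\hat\tau\mid\xi_1,\dots,\xi_T]=(S^1-S^0)/T$ for every input sequence. If Assumption 3 also holds, then $\mathbb E\hat\tau=\tau$ and, for every $T\ge1$,
$$R_T\le C_B\min\Big\{T,\ \frac1{\epsilon^4T}\Big\},$$
where $C_B$ depends only on $B$.

### 3.3 Proof of Theorem 5

Fix $w$ and omit it from superscripts on $\psi,H,Y,S$ and $\hat S$. In this section and in Appendices B.2–B.5, $C$ denotes constants that depend only on $B$.

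Let $\mathcal F_k$ be generated by $Z_1,\dots,Z_{k-1}$, the time $s_k$, and the inputs up to $s_k$. The variables $V_k$, $\ell_k$ and $s_{k+1}$ are $\mathcal F_k$-measurable, as are the events $\{k\le J\}$ and $\{k<J\}$. Given $\mathcal F_k$, the coin $Z_k$ and the inputs after $s_k$ are independent and have their original laws.

The first lemma assigns one error term to each coin.

**Lemma 6.** Let $\sigma_k=2\cdot\mathbf 1\{Z_k=w\}-1$ and
$$G_k=\sum_{i\le k}H_{i,k-1}\sum_{t=s_k+1}^T\psi_i(t).$$
Then $\hat S-S=\sum_{k\le J}\sigma_kG_k$. This sum has mean zero given all the inputs, and $\mathbb E(\hat S-S)^2=\mathbb E\sum_{k\le J}G_k^2$.

We split $G_k$ at the cutoff $s_k$. Let
$$\Gamma(s,x)=\#\{t>s:Q^w_{s,t}(x)\ne Q^w_{s,t}\}$$
be the number of rounds for which the state $x$ at time $s$ has an effect. The contribution from before the cutoff is at most the weighted backlog times this duration.

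**Lemma 7.** For $k\le J$, we have $|Q_{s_k}|\le V_k$ and
$$0\le G_k\le V_k\,\Gamma(s_k,Q_{s_k})+\sum_{t=s_k+1}^{s_{k+1}}Y_{s_k,t}+Y_{s_k,s_{k+1}}\,\Gamma\big(s_{k+1},Q^w_{s_k,s_{k+1}}\big).\tag{5}$$

Stability turns this pathwise inequality into a moment bound.

**Lemma 8.** On $\{k\le J\}$,
$$\mathbb E[G_k^2\mid\mathcal F_k]\le C\min\{T^2\ell_k,\ \epsilon^{-4}\ell_k+\epsilon^{-2}\ell_k^2\}.$$
Moreover, $\operatorname{Var}(S)\le C\min\{T^3,\epsilon^{-4}T\}$.

The last lemma shows that the blocks do not become too long.

**Lemma 9.** On $\{k<J\}$, we have $\mathbb E[\ell_{k+1}\mid\mathcal F_k]\le C\ell_k$ and $\mathbb E[\ell_{k+1}^2\mid\mathcal F_k]\le C\epsilon^{-2}\ell_k$.

*Proof of Theorem 5.* Conditional unbiasedness follows from Lemma 6, whose proof does not use Assumption 3.

Only the last block can be truncated, so $\sum_{k<J}\ell_k\le T$. Since $\ell_1=1$, summing Lemma 9 gives
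$$\mathbb E\sum_{k\le J}\ell_k\le 1+CT,\qquad \mathbb E\sum_{k\le J}\ell_k^2\le1+C\epsilon^{-2}T.$$
Lemmas 6 and 8 now yield
$$\mathbb E(\hat S-\mathbb ES)^2=\mathbb E\sum_{k\le J}G_k^2+\operatorname{Var}(S)\le C\min\{T^3,\epsilon^{-4}T\}.$$
The theorem follows from $R_T\le2T^{-2}\sum_{w}\mathbb E(\hat S^w-\mathbb ES^w)^2$. ∎

## 4 Lower bound analysis

Theorem 5 is tight in both $T$ and $\epsilon$ for a single queue. Below, $c$ denotes positive absolute constants.

**Theorem 10.** Let $\epsilon\le1/4$ and $T\ge1$. Every design and estimator satisfy
$$\sup_{\mathcal C(\epsilon)}R_T\ge c\min\Big\{T,\frac1{\epsilon^4T}\Big\}.$$
This remains true if the inputs are i.i.d., $\epsilon$ is known, and both potential inputs are observed in every round.

The next result shows that a better estimator cannot make up for equal blocks.

**Theorem 11.** Let $\epsilon\le1/2$. Consider the regular switchback with block length $h$ and any estimator, even one that observes $\xi_t(W_t)$.

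(a) Fix $h$ and $\epsilon$ with $\gamma:=2h\log_2\frac1{1-\epsilon}<1$. There is $c_{h,\epsilon}>0$ such that, for all large $T$,
$$\sup_{\mathcal C(\epsilon)}R_T\ge c_{h,\epsilon}\,T^{-\gamma}(\log T)^{-5}.$$

(b) If $2\le h\le T$, then $\sup_{\mathcal C(\epsilon)}R_T\ge ch/T$.

Thus no choice $h=h(T)$ gives risk $O(1/T)$ for every $\epsilon$. Part (b) excludes unbounded sequences, and part (a) with small $\epsilon$ excludes bounded ones.

Finally, monotonicity, stability and an observed state are not enough without Assumption 2.

**Theorem 12.** Consider load balancing with $K=1$, $\eta=1/8$ and all thresholds equal to $1$. Suppose that only $Q_t$ is logged. For all large $T$, every design and estimator have worst-case risk at least $c\log T/T$.

When lost arrivals are logged, the same system has risk $O(1/T)$ by Theorem 5. Theorem 12 is proved in Appendix C.2.

### 4.1 Proof of Theorem 10

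Set $a=\max\{\epsilon,1/(4\sqrt T)\}\le1/4$ and $\delta=1/(8\sqrt T)\le a/2$. Control inputs equal $-1$. Treatment inputs equal $+1$ with probability $p$ and $-1$ otherwise. The two instances use $p_+=(1-a)/2$ and $p_-=p_+-\delta$. Both belong to $\mathcal C(\epsilon)$. Since $p_\pm\in[1/4,1/2]$, the KL divergence between their input sequences is at most $16T\delta^2/3=1/12$.

Let $X_k$ be the sum of $k$ treatment inputs. Kac's formula (see Spitzer, 1956) states that
$$m_t(p):=\mathbb E\,Y^1_{0,t}=\mathbb E\max_{0\le k\le t}X_k=\sum_{k=1}^t\frac{\mathbb E X_k^+}{k}.$$
Differentiating one input at a time gives
$$m_t'(p)=\sum_{k=1}^t\mathbb E\big[(X_{k-1}+1)^+-(X_{k-1}-1)^+\big]\ge\sum_{k=1}^t\mathbb P(X_{k-1}\ge0).$$

For $p\in[p_-,p_+]$, the divergence of one input from a fair sign is at most $4a^2$. Pinsker's inequality gives $\mathbb P(X_{k-1}\ge0)\ge\frac12-\sqrt{2(k-1)a^2}$. Hence $m_t'(p)\ge\frac14\min\{t,1/(32a^2)\}$.

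Since $T/2\ge1/(32a^2)$, at least half of the rounds have $m'_t(p)\ge 1/(128a^2)$. The two treatment effects therefore differ by at least $\delta/(256a^2)$. Lemma 14 gives risk at least $c/(a^4T)$, which proves the claim. ∎

### 4.2 Proof of Theorem 11

Control inputs again equal $-1$. We use two input laws with mean $-\epsilon$:
$$\nu_+=\tfrac{1-\epsilon}2\delta_{1}+\tfrac{1+\epsilon}2\delta_{-1},\qquad \nu_-=(1-\epsilon)\delta_0+\epsilon\delta_{-1}.$$
For $u\in\{\pm1\}^L$, a *frame* is a stretch of $3L$ rounds. Its treatment inputs have laws $\nu_{u_1},\dots,\nu_{u_L},\nu_-$ and then equal $-1$. A queue that starts a frame empty also ends it empty. Let $a(u)\in[0,3L^2]$ be its expected cumulative length over the frame under treatment.

The hard instances hide information in the parity of $u$. The next lemma measures how much the parity matters.

**Lemma 13.** If $L\ge2$ and $u$ is uniform, then $\big|\mathbb E[a(u)\prod_iu_i]\big|\ge c(1-\epsilon)^{L+1}L^{-3/2}$.

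*Proof of Theorem 11.* (a) Let $m=\lceil\log_2(4T)\rceil$, $L=mh$ and $n=\lfloor T/(3L)\rfloor$. Use $n$ frames, followed by inputs equal to $-1$. Under the prior $\Pi_\pm$, the frames have independent sign vectors, each uniform subject to $\prod_iu_i=\pm1$.

Any proper subset of a frame's signs is uniform under both priors. Given the treatments, the data therefore have the same law unless the first $m$ blocks of some frame are all treated. This event has probability at most $n2^{-m}\le1/4$, so the data laws are within total variation $1/4$.

By Lemma 13, the prior means of $\tau$ differ by $2\Delta$, where
$$\Delta\ge\frac{cn}{T}(1-\epsilon)^{L+1}L^{-3/2}\ge c'_{h,\epsilon}\,T^{-\gamma/2}(\log T)^{-5/2}.$$
The prior variances are at most $n(3L^2)^2/T^2\le3L^3/T$. This is $o(\Delta^2)$ because $\gamma<1$. Lemma 14 proves (a).

(b) Give each complete block an independent fair bit. If the bit is $1$, the treatment inputs in the block begin with $\lfloor h/2\rfloor$ repetitions of the pair of laws $(\nu_+,\delta_{-1})$. All other inputs equal $-1$.

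The queue is empty at the end of each block. A bit equal to $1$ adds $\lfloor h/2\rfloor(1-\epsilon)/2\ge h/12$ to $T\tau$. The bits of the control blocks remain independent fair bits given the data and all other bits. The expected posterior variance of $\tau$ is therefore at least
$$\frac12\Big\lfloor\frac Th\Big\rfloor\cdot\frac14\Big(\frac h{12T}\Big)^2\ge \frac{ch}T.$$
This bounds the Bayes risk, and hence the worst-case risk, from below. ∎

## 5 Conclusion

The minimax risk for estimating a treatment effect in a nonstationary single queue is $\Theta(\min\{T,\epsilon^{-4}T^{-1}\})$. One unbiased procedure attains it without knowing the slackness or the horizon. The same procedure has risk $O(1/T)$ for load balancing, although we have not optimized the dependence on $K$ and $\eta$ there. Our results are theoretical, and we report no simulations. Confidence intervals and non-monotone scheduling rules are natural next questions.

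## References

- Bae, S., Kang, G., and Lee, D. (2026). Queue length regret bounds for contextual queueing bandits. arXiv:2601.19300.
- Bae, S. and Lee, D. (2026). Algorithm for contextual queueing bandits with rate-optimal queue length regret. arXiv:2606.09668.
- Bojinov, I., Simchi-Levi, D., and Zhao, J. (2023). Design and analysis of switchback experiments. *Management Science*.
- Farias, V., Li, A., Peng, T., and Zheng, A. (2022). Markovian interference in experiments. *NeurIPS*.
- Glynn, P., Johari, R., and Rasouli, M. (2020). Adaptive experimental design with temporal interference: a maximum likelihood approach. *NeurIPS*.
- Glynn, P. and Rhee, C.-H. (2014). Exact estimation for Markov chain equilibrium expectations. *Journal of Applied Probability*.
- Hu, Y. (2026). Spectral design of random-duration switchbacks. arXiv:2609.13698.
- Hu, Y. and Wager, S. (2022). Switchback experiments under geometric mixing. arXiv:2209.00197.
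- Jia, N., Johari, R., Si, N., and Zheng, Z. (2026). Experimentation for different scheduling policies on queues: mixed differences-in-Q estimators based on Little's law. arXiv:2605.29641.
- Jia, S., Kallus, N., and Yu, C. L. (2023). Clustered switchback designs for experimentation under spatio-temporal interference. arXiv:2312.15574.
- Johari, R., Peng, T., and Xing, W. (2025). Estimation of treatment effects under nonstationarity via the truncated policy gradient estimator. arXiv:2506.05308.
- Li, S., Johari, R., Kuang, X., and Wager, S. (2023). Experimenting under stochastic congestion. arXiv:2302.12093.
- Loynes, R. (1962). The stability of a queue with non-independent inter-arrival and service times. *Proceedings of the Cambridge Philosophical Society*.
- McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications*.
- Precup, D., Sutton, R., and Singh, S. (2000). Eligibility traces for off-policy policy evaluation. *ICML*.
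- Propp, J. and Wilson, D. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures & Algorithms*.
- Sinclair, S. et al. (2023). Hindsight learning for MDPs with exogenous inputs. *ICML*.
- Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Transactions of the AMS*.

## A Related work

**Switchback experiments.** Bojinov et al. (2023) and Hu (2026) optimize designs when carryover ends after a known number of rounds. Hu and Wager (2022) and Jia et al. (2023) allow geometrically decaying carryover. Their model permits hidden states and general dynamics, while ours permits unbounded outcomes and has no uniform mixing time. Neither model contains the other, and Theorem 5 does not improve their bound for general Markov systems.

**Experiments in Markov chains and queues.** Glynn et al. (2020) give efficient adaptive designs for stationary chains. Farias et al. (2022) and Johari et al. (2025) use Bernoulli randomization, with bias bounds that depend on how much the treatment changes the transition kernel. Li et al. (2023) use queueing structure to estimate policy gradients, including under nonstationarity. Jia et al. (2026) compare dispatching rules with differences-in-Q estimators and simulate time-varying arrivals. We estimate the full treatment effect without bias, however different the two policies are.

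**Coupling and debiasing.** Restarting a monotone system from the empty state goes back to Loynes (1962), and the sandwich argument is that of Propp and Wilson (1996). Reweighting a randomly truncated telescoping sum is the debiasing method of McLeish (2011) and Glynn and Rhee (2014), who have access to a simulator. The weights $H_{i,j}$ are per-decision importance weights (Precup et al., 2000). Logged exogenous inputs are also replayed in reinforcement learning (Sinclair et al., 2023). What we add is the recovery of the telescoping terms from one censored, nonstationary trajectory, the backlog rule for block lengths, and the resulting upper and lower bounds.

## B Deferred proofs for Sections 2 and 3

### B.1 Proof of Proposition 4

**Single queue.** Assumption 1 is immediate. Assumption 2 follows from the identity
$$[x+\xi_t(W_t)]^+=[Q_t-(Q_{t-1}-x)]^+\qquad (x\le Q_{t-1}).$$

If the queues started from $x$ and $0$ differ at time $s+n$, the upper one has never emptied. Then $x+\sum_{t=s+1}^{s+n}\xi_t(w)>0$. By Hoeffding's lemma and (1), this has probability at most
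$$e^{\epsilon x+\epsilon(b-\epsilon n)+\epsilon^2n/2}\le e^be^{\epsilon x-\epsilon^2n/2}.$$

Next, $Y^w_{s,s+n}$ is the largest sum of the last $k$ inputs, over $0\le k\le n$. Let $M_k$ be that sum minus its mean. By (1),
$$Y^w_{s,s+n}\le b+\max_{0\le k\le n}(M_k-\epsilon k).$$
Hoeffding's maximal inequality gives $\mathbb P(\max_k M_k\ge y)\le e^{-y^2/(2n)}$. Also, $e^{2\epsilon(M_k-\epsilon k)}$ is a supermartingale, so $\mathbb P(\max_k(M_k-\epsilon k)\ge y)\le e^{-2\epsilon y}$. Integrating these two tails proves the moment bound.

**Load balancing.** Let $x\le y$. Null events and tokens clearly satisfy Assumption 1. An arrival that joins in $y$ also joins in $x$. If it joins only in $x$, at server $i$, then $x_i$ is below the threshold and $y_i$ is not, so $x_i<y_i$.

Suppose that it joins server $i$ in $x$ and server $j\ne i$ in $y$. If $x_i=y_i$, then $y_i=x_i\le x_j\le y_j\le y_i$. Both servers would then be shortest in both states, contradicting the common tie-breaking order. So again $x_i<y_i$. In every case the order is preserved and $|y|-|x|$ does not increase.

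For Assumption 2, a logged arrival or departure identifies the input. Otherwise the input is null or is a token at an idle server, and it leaves every $x\le Q_{t-1}$ unchanged.

For Assumption 3, let $\theta=\eta/2$ and $\Phi(x)=\sum_ke^{\theta x_k}$. An arrival increases $\Phi$ by no more than it would under the assignment in (2). Using $e^z-1\le z+z^2$ for $|z|\le1$, we obtain
$$\mathbb E\,\Phi(F(x,\xi_t(w)))-\Phi(x)\le\sum_ke^{\theta x_k}\big[\lambda^w_{t,k}(e^\theta-1)+\mu^w_{t,k}(e^{-\theta}-1)\big]+\theta\le-\theta^2\Phi(x)+\theta.\tag{6}$$
The additive $\theta$ accounts for tokens at idle servers. Thus $\mathbb E\,\Phi(Q^w_{s,t})\le K+1/\theta$, which bounds $\|Y^w_{s,t}\|_4$ uniformly.

Choose an integer $r\ge1$ with $|x|\le r$ whenever $\Phi(x)\le2/\theta$. Every token has probability at least $\eta$. From such a state, the system therefore empties within $r$ rounds with probability at least $p=\eta^r$. With $\alpha=1-(1-\theta^2)^r$, iterating (6) gives
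$$\mathbb E\,\Phi(Q^w_{s,s+r}(x))\le(1-\alpha)\Phi(x)+\alpha/\theta.$$

Put $M=4/(\theta p)$ and $\Psi=\Phi+M$. Consider the expectation of $\Psi(Q^w_{s,s+r}(x))$ restricted to the event that the system has not emptied.

- If $\Phi(x)>2/\theta$, it is at most $\Psi(x)-\alpha\Phi(x)/2$.
- Otherwise it is at most $2/\theta+(1-p)M=(1-p/2)M$.

Since $\Phi\ge1$, both bounds are at most $e^{-\kappa r}\Psi(x)$ for some $\kappa=\kappa(K,\eta)>0$. By iteration, the probability of not emptying within $n$ rounds is at most $(K+M)e^{\kappa r}e^{\theta|x|-\kappa n}$.

Emptying forces the two copies to agree. Take $\epsilon=\min\{\theta,2\kappa/\theta\}$ and raise the last bound to the power $\epsilon/\theta\le1$. The result still bounds the probability and has the form required by Assumption 3. ∎

### B.2 Proof of Lemma 6

By (3), replacing every weight in (4) by $1$ gives $S$. Since $H_{i,k}-H_{i,k-1}=\sigma_kH_{i,k-1}$, we have
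$$H_{i,j}-1=\sum_{k=i}^j\sigma_kH_{i,k-1}.$$
Substituting and summing first over $j\ge k$ gives $\hat S-S=\sum_k\sigma_kG_k$.

Set $G_k=0$ for $J<k\le T$, and condition on all the inputs. Then $G_k$ is determined by $Z_1,\dots,Z_{k-1}$, because $s_{k+1}$ is chosen before $Z_k$ is drawn. The terms $\sigma_kG_k$ are therefore martingale differences with $\sigma_k^2=1$. Both remaining claims follow. ∎

### B.3 Proof of Lemma 7

Every $\psi_i(t)$ is nonnegative by monotonicity. Suppose that $i<k$ and $H_{i,k-1}\ne0$. Then $w$ was used throughout $(s_i,s_k]$, so
$$0\le Q^w_{s_{i+1},s_k}\le Q^w_{s_i,s_k}\le Q_{s_k}.$$
For $t\ge s_k$, both restarted queues consequently lie between $Q^w_{s_k,t}$ and $Q^w_{s_k,t}(Q_{s_k})$. The difference of their lengths cannot increase, by Assumption 1. Hence
$$\psi_i(t)\le\psi_i(s_k)\,\mathbf 1\{Q^w_{s_k,t}(Q_{s_k})\ne Q^w_{s_k,t}\}.\tag{7}$$

Let $U_k=\sum_{i<k}H_{i,k-1}\psi_i(s_k)$, so that $U_1=0$. If $Z_k\ne w$, then $U_{k+1}=0$. If $Z_k=w$, then (7) at $t=s_{k+1}$ gives $U_{k+1}\le2(I_kU_k+N_k)$. Assumption 1 also gives $|Q_{s_{k+1}}|\le I_k|Q_{s_k}|+N_k$. By induction, $U_k\le V_k$ and $|Q_{s_k}|\le V_k$.

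By (7), the terms of $G_k$ with $i<k$ sum to at most $V_k\Gamma(s_k,Q_{s_k})$. For $i=k$, we have $\psi_k(t)=Y_{s_k,t}$ within block $k$. After that block, $\psi_k(t)\le Y_{s_k,s_{k+1}}$, and $\psi_k(t)$ is nonzero in at most $\Gamma(s_{k+1},Q^w_{s_k,s_{k+1}})$ rounds. This proves (5). ∎

### B.4 Proof of Lemma 8

Two copies that meet stay together. Assumption 3 therefore gives $\mathbb P(\Gamma(s,x)>2|x|/\epsilon+y)\le Be^{-\epsilon^2y/2}$ for $y\ge0$. It follows that
$$\|\Gamma(s,x)\|_2\le C(\epsilon^{-2}+\epsilon^{-1}|x|).\tag{8}$$
For fixed $x$, the variable $\Gamma(s,x)$ depends only on the inputs after $s$.

Condition on $\mathcal F_k$, and recall that $|Q_{s_k}|^2\le V_k^2\le\ell_k$. The three terms of (5) have the following second moments.

- The first is at most $C(\epsilon^{-4}\ell_k+\epsilon^{-2}\ell_k^2)$, by (8).
- The second is at most $B^2\epsilon^{-2}\ell_k^2$, by Minkowski's inequality.
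- For the third, write $Y=Y_{s_k,s_{k+1}}$ and condition also on the inputs up to $s_{k+1}$. By (8) and $\|Y\|_4\le B\sqrt{\ell_k}$, it is at most $C\,\mathbb E[\epsilon^{-4}Y^2+\epsilon^{-2}Y^4]\le C(\epsilon^{-4}\ell_k+\epsilon^{-2}\ell_k^2)$.

Since $G_k$ sums over at most $T$ rounds, (5) also holds with each $\Gamma$ replaced by $T$. Each term then has $L^2$ norm at most $BT\sqrt{\ell_k}$. This completes the bound on $G_k$.

For $s<t$, the variables $Y_{0,s}$ and $Y_{s,t}$ are independent, and
$$0\le Y_{0,t}-Y_{s,t}\le Y_{0,s}\,\mathbf 1\{Q^w_{0,t}\ne Q^w_{s,t}\}.$$
Thus, by (8),
$$\sum_{t=s+1}^T\operatorname{Cov}(Y_{0,s},Y_{0,t})\le\mathbb E\big[Y_{0,s}^2\,\Gamma(s,Q^w_{0,s})\big]\le C\,\mathbb E\big[\epsilon^{-2}Y_{0,s}^2+\epsilon^{-1}Y_{0,s}^3\big]\le C\epsilon^{-4}.$$
Together with $\operatorname{Var}(Y_{0,s})\le B^2\epsilon^{-2}$, this gives $\operatorname{Var}(S)\le C\epsilon^{-4}T$. Finally, $\|S\|_2\le BT^{3/2}$ by Assumption 3. ∎

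### B.5 Proof of Lemma 9

On $\{k<J\}$, block $k$ has its full length $\ell_k\ge V_k^2$. The first claim follows from $\ell_{k+1}\le1+8V_k^2+8N_k^2$ and $\mathbb E[N_k^2\mid\mathcal F_k]\le B^2\ell_k$.

For the second, note that $\ell_{k+1}^2\le2+256(I_kV_k^4+N_k^4)$. Put $z=\epsilon V_k$. Apply Assumption 3 for each value of $Z_k$, using $|Q_{s_k}|\le V_k$. This gives
$$V_k^4\,\mathbb P(I_k=1\mid\mathcal F_k)\le B\epsilon^{-2}V_k^2\cdot z^2e^{z-z^2/2}\le4B\epsilon^{-2}\ell_k,$$
because $z^2e^{z-z^2/2}$ has maximum $4$ on $z\ge0$, attained at $z=2$. Also,
$$\mathbb E[N_k^4\mid\mathcal F_k]\le B^4\min\{\ell_k^2,\epsilon^{-4}\}\le B^4\epsilon^{-2}\ell_k.$$
Combining these bounds proves the claim. ∎

## C Deferred proofs for Section 4

### C.1 Proof of Lemma 13

Let $P_\pm$ be the transition operator of the queue on $\{0,1,\dots\}$ with input law $\nu_\pm$. Then
$$\tfrac12(P_+-P_-)=-\tfrac{1-\epsilon}4A,\qquad (Af)(q)=2f(q)-f(q+1)-f([q-1]^+).$$
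Let $g(q)=q(q+1)/2$. If the queue has length $q$ after round $L$, its expected cumulative length from that round onward is
$$f(q)=q+(P_-g)(q)=g(q)+(1-\epsilon)q.$$
Earlier rounds do not depend on $u_L$, so they contribute nothing to the parity coefficient. Therefore
$$\mathbb E\Big[a(u)\prod_iu_i\Big]=\Big(-\frac{1-\epsilon}4\Big)^L(A^Lf)(0).$$

Let $e_0$ be the indicator of $0$. Direct calculation gives $Af=-1-(1-\epsilon)e_0$. Since $A$ annihilates constants, $A^Lf=-(1-\epsilon)A^{L-1}e_0$ for $L\ge2$.

The function $q\mapsto\cos((q+\frac12)\omega)$ is an eigenfunction of $A$ with eigenvalue $4\sin^2(\omega/2)$. Moreover,
$$e_0(q)=\frac2\pi\int_0^\pi\cos(\omega/2)\cos\big((q+\tfrac12)\omega\big)\,d\omega.$$
Hence
$$(A^re_0)(0)=\frac2\pi\int_0^\pi\big(4\sin^2(\omega/2)\big)^r\cos^2(\omega/2)\,d\omega=\frac1{r+1}\binom{2r}r\ge \frac{c\,4^r}{(r+1)^{3/2}}.$$
Taking $r=L-1$ proves the lemma. ∎

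### C.2 Proof of Theorem 12

**Instances.** Let $L=\lfloor(\log T)/16\rfloor$. Use $n=\lfloor T/(L+2)\rfloor$ frames of length $L+2$, followed by tokens. The first input of a frame is a token. The second is an arrival with probability $1/4$ under treatment, and is a token in all other cases. Let $z\in\{0,1\}$ be the resulting state.

In the remaining $L$ rounds, the arrival and token probabilities do not depend on the treatment. They are given by
$$\omega=(\lambda_k,\mu_k)_{k\le L}\in\Omega=\big(\{\tfrac18,\tfrac14\}\times\{\tfrac38,\tfrac12\}\big)^L.$$
All these instances satisfy (2). Let $P^z_\omega$ be the law of the states $x\in\{0,1\}^L$ in these rounds. For a signed measure $\pi$ on $\Omega$, write $P^z_\pi=\sum_\omega\pi(\omega)P^z_\omega$.

Under the priors $\pi_+$ and $\pi_-$, the coordinates of $\omega$ are independent and each $\mu_k$ is uniform. The probability that $\lambda_k=1/4$ is $3/4$ under $\pi_+$ and $1/4$ under $\pi_-$. Let $\pi_0=(\pi_++\pi_-)/2$, so that $\pi_0(\omega)\ge8^{-L}$.

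**A perturbation that is invisible from $z=0$.** We construct a signed measure $\beta$ with
$$P^0_\beta=0,\qquad P^1_\beta=\tfrac12\big(P^1_{\pi_+}-P^1_{\pi_-}\big),\qquad\|\beta\|_1\le L\cdot117^L.\tag{9}$$

Path probabilities are affine in each $\lambda_k$ and each $\mu_k$. The numbers $0$ and $1$ are affine combinations of $\{\frac18,\frac14\}$ with coefficients of $\ell_1$ norm at most $13$. For $\{\frac38,\frac12\}$ the norm is at most $9$. So for every formal parameter $\omega'\in\{0,1\}^{2L}$, the pair $(P^0_{\omega'},P^1_{\omega'})$ is realized by a signed measure on $\Omega$ of norm at most $117^L$.

Such an $\omega'$ specifies an arbitrary sequence of maps from $\{0,1\}$ to itself. It can produce the pair $(\delta_x,\delta_y)$ whenever $y$ is $x$ with a prefix, possibly empty, complemented. Indeed, the two paths can be steered separately until they meet, and together afterwards.

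Suppose that $y$ and $y'$ differ only in bit $k$, and let $x$ be $y$ with its first $k$ bits complemented. Both $(\delta_x,\delta_y)$ and $(\delta_x,\delta_{y'})$ can be produced. Subtracting realizes $(0,\delta_y-\delta_{y'})$ with norm at most $2\cdot117^L$. Any two strings are joined by at most $L$ bit changes. Finally, $\frac12(P^1_{\pi_+}-P^1_{\pi_-})$ is one half of a mixture of differences of point masses. This gives (9).

**Testing.** Set $\theta=n^{-1/2}$ and $\pi_1=\pi_0+\theta\beta$. The measure $\beta$ has total mass zero because $P^0_\beta=0$. Also, $\theta L\cdot936^L\to0$, since $936^L\le T^{0.43}$. Thus $\pi_1$ is a probability measure for large $T$. We compare drawing the frames independently from $\pi_0$ with drawing them independently from $\pi_1$.

The two path laws agree when $z=0$. When $z=1$, they are mixtures of $P^1_{\pi_+}$ and $P^1_{\pi_-}$ with weights $1/2$ and $(1\pm\theta)/2$, respectively. By data processing, the divergence of the second from the first is at most $\theta^2$. By the chain rule, the divergence of the complete data is at most $n\theta^2=1$ under any adaptive design.

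Under $\pi_\pm$, the path is a Markov chain with $\lambda_+=7/32$, $\lambda_-=5/32$ and $\mu=7/16$. Let $m_k^\pm$ be its mean at step $k$ when started from $1$. Then
$$m_k^+-m_k^-=\tfrac1{16}(1-m^-_{k-1})+(1-\lambda_+-\mu)(m^+_{k-1}-m^-_{k-1}).$$
Since $m_k^-\le9/16$ for $k\ge1$, this difference is at least $7/256$ for $k\ge2$. The prior means of $\tau$ therefore differ by
$$\frac{n\theta}{8T}\sum_{k=1}^L(m_k^+-m_k^-)\ge c\theta.$$

Each frame contributes $\frac14\sum_{k=0}^L\prod_{i\le k}(1-\lambda_i-\mu_i)\in[0,\frac12]$ to $T\tau$. The prior variances are thus at most $n/T^2\le\theta^2/L^2$. Lemma 14 gives risk at least $c\theta^2\ge c'\log T/T$ for large $T$. ∎

## D Auxiliary lemma

The lower bounds use the following standard form of Le Cam's method.

**Lemma 14.** Fix a design. Suppose that under two priors on instances, $\tau$ has means that differ by $2\Delta$ and variances at most $v$. Let $P$ and $P'$ be the resulting laws of the data, and let $\alpha=1-\mathrm{TV}(P,P')$. Then every estimator satisfies
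$$\sup\sqrt{R_T}\ \ge\ \Delta\sqrt{\alpha/2}-\sqrt v,$$
where the supremum is over the supports of the priors. Moreover, $\alpha\ge\frac12e^{-D_{\rm KL}(P\|P')}$.

*Proof.* Consider the test that selects the prior whose mean is closer to $\hat\tau$. Its two error probabilities sum to at least $\alpha$. Under one of the priors, $\hat\tau$ is therefore at distance at least $\Delta$ from the prior mean with probability at least $\alpha/2$. The triangle inequality in $L^2$ gives the first claim. The second is the Bretagnolle–Huber inequality. ∎
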